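# Worst-Case Contagion in Complex Networks: Sharp Seed Sizes for a Fixed Cascading Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contagion with threshold $r$, a node becomes infected once $r$ of its neighbors are infected. We ask for the smallest $m$ such that *every* set of $m$ seeds infects the whole network, for fixed $r\ge2$. Zhang, Fata and Sundaram showed that at the robustness threshold of an Erdős–Rényi graph, any fraction of the nodes much larger than $\ln\ln n/\ln n$ suffices. We show exactly how far this can be improved. If the expected degree $d$ lies above that threshold and $d^r=o(n^{r-1}\ln n)$, the critical fraction is asymptotically $\big(\frac{r\cdot r!}{r-1}\,d^{-r}\ln d\big)^{1/(r-1)}$. We also find the leading constant for one-dimensional geometric random graphs with $3\ln n\le d=o(n)$, and for preferential attachment multigraphs with a large fixed number $k$ of edges per new node. In the latter, the fraction is asymptotically $8/k^2$ for $r=2$ and an explicit multiple of $(\ln k)/k^2$ for each $r\ge3$. Finally, for large $\Delta$ and $n\ge\Delta^{r/(r-1)}$, the best fraction achievable with maximum degree $\Delta$ has order $\Delta^{-r/(r-1)}$.

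## I. Introduction

Many spreading processes need reinforcement: an agent adopts a behavior, or accepts a message, only after several neighbors have done so. The basic model is contagion with threshold $r$, also called bootstrap percolation. When the starting points of the process are unknown or are picked by an adversary, one wants a guarantee that holds for all seed sets of a given size.

Zhang, Fata and Sundaram [1] obtained such a guarantee in their study of network robustness. They showed that robustness and connectivity go together in Erdős–Rényi graphs, one-dimensional geometric graphs and preferential attachment networks. For the first model they also proved that, just above the threshold for minimum degree $r$, every set of $\lceil\alpha n\rceil$ nodes is contagious whenever $\alpha\gg\ln\ln n/\ln n$ [1, Corollary 2]. They did not give a lower bound on $\alpha$, or corresponding seed sizes for the other two models.

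Most other work concerns random or optimally chosen seeds. In a sparse Erdős–Rényi graph of large expected degree $d$, a random seed set must have size of order $n/d^{r/(r-1)}$ [2], and the smallest contagious set is smaller by a factor of order $\ln d$ [3]. In preferential attachment networks with more than $r$ edges per new node, $n^{1/2+o(1)}$ random seeds suffice [4]. For arbitrary seeds, spectral expansion gives guarantees of order $n/d$ [5].

The closest lower bounds come from packing problems. Nodes at pairwise distance at least three infect nobody when $r=2$, and Atkinson and Frieze [6] showed that the largest such set has size about $4n\ln d/d^2$ for large constant $d$. For general $r$, bounds on limited packings [7], [8] give non-contagious sets of order $n/\Delta^{r/(r-1)}$ in graphs of maximum degree $\Delta$.

In this paper we determine the worst-case seed size, including its leading constant, in all three models of [1]. The threshold $r\ge2$ is fixed throughout.

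| Network | Range | Critical fraction of seeds |
|---|---|---|
| Erdős–Rényi | above the threshold for minimum degree $r$, with $d^r=o(n^{r-1}\ln n)$ | $\sim\big(\frac{r\cdot r!}{r-1}\frac{\ln d}{d^r}\big)^{1/(r-1)}$ |
| One-dimensional geometric | $3\ln n\le d=o(n)$ | $\sim(r-1)/d$ |
| Preferential attachment, $r=2$ | $n\to\infty$, then $k\to\infty$ | $\sim8/k^2$ |
| Preferential attachment, $r\ge3$ | $n\to\infty$, then $k\to\infty$ | $\sim4\ln k/(J_rk^2)$ |
| Best graph of maximum degree at most $\Delta$ | $\Delta$ large, $n\ge\Delta^{r/(r-1)}$ | $\Theta(\Delta^{-r/(r-1)})$ |

Here $J_r$ is an explicit integral, with $J_3=\pi/8$. For $r=2$, the first row says that the fraction in [1] can be lowered to $(4+o(1))\ln\ln n/\ln^2n$ and no further. For $r\ge3$, the three models have three different exponents.

The main work lies in constructing non-contagious sets as large as a first moment calculation allows. We do this with a lemma that uses a moment of order slightly above one, and so keeps the right constant even in the presence of hubs.

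Section II gives the definitions and this lemma. Sections III, IV and V treat the three random models, Section VI treats graphs of bounded degree, and Section VII concludes. The longer proofs are in the Appendix.

## II. Worst-Case Contagion in Networks

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be an undirected graph with $\mathcal V=[n]=\{1,\dots,n\}$. Starting from a set of infected seeds, every node with at least $r$ infected neighbors becomes infected, and infected nodes never recover. The seed set is *contagious* if all nodes are eventually infected. An event holds *with high probability* (whp) if its probability tends to $1$ as $n\to\infty$. Implicit constants may depend on $r$.

**Definition 1 (Seed Number).** The seed number $m_r(\mathcal G)$ is the least $m$ such that every set of $m$ nodes is contagious.

**Definition 2 (Closed and Quiet Sets).** A set $C\subseteq\mathcal V$ is *closed* if every node outside $C$ has fewer than $r$ neighbors in $C$. It is *quiet* if every node of the graph has fewer than $r$ neighbors in $C$.

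### A. Closed Sets and Robustness

The final infected set is closed, and a closed set infects no further nodes. Therefore
$$m_r(\mathcal G)=1+\max\{|C|: C\ne\mathcal V \text{ is closed}\}.$$
Every subset of a quiet set is closed, so $m_r(\mathcal G)$ is at least the size of any quiet set.

In the terminology of [1], $C$ is closed exactly when its complement is not $r$-reachable. A graph is $r$-robust if, of any two disjoint nonempty sets, at least one is $r$-reachable. Hence $m_r(\mathcal G)\le n/2$ implies $r$-robustness. At the other extreme, a single node of degree less than $r$ forces $m_r(\mathcal G)=n$.

### B. Finding Large Quiet Sets

Consider an array $(\xi_{iw})$ of independent nonnegative integer random variables, with $N$ rows and finitely many columns. The entries within each column are identically distributed, and column $w$ has an integer threshold $r_w\ge1$. In our applications the rows are candidate seeds and the columns are the other nodes.

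Call a set $I$ of rows *quiet* if $\sum_{i\in I}\xi_{iw}<r_w$ for every $w$. For a positive integer $m\le N$, let
$$q_w=\mathbb P(\xi_{1w}+\dots+\xi_{mw}<r_w).$$
The expected number of quiet $m$-sets is $\binom Nm\prod_wq_w$. The next lemma shows that this count gives essentially the right answer.

**Lemma 1.** *For all $\epsilon\in(0,1)$ and $B\ge1$ there is a constant $K$ with the following property. Suppose that $N\ge Km$, that $q_w\ge1/B$ for every column with $r_w>1$, and that*
$$\sum_w\ln(1/q_w)\le(1-\epsilon)\,m\ln(N/m).$$
*Then, with probability at least $1-e^{-\epsilon^2m/8}$, there is a quiet set of more than $(1-\epsilon)m$ rows.*

The proof is in Appendix A. It follows Frieze's plan of combining a weak moment bound with concentration [9]. In place of the second moment it uses a moment of order $1+a$, a device from the theory of multiplicative cascades [10], which we control with Han's entropy inequality [11].

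## III. Contagion in Erdős–Rényi Random Graphs

In $\mathcal G_{n,p}$ each edge is present independently with probability $p$. Put $d=np$ and
$$m_*=n\left(\frac{r\cdot r!}{r-1}\cdot\frac{\ln d}{d^r}\right)^{1/(r-1)}.$$
Recall that whp the minimum degree is at least $r$ if $d-\ln n-(r-1)\ln\ln n\to\infty$, and is less than $r$ if this difference tends to $-\infty$ [12].

**Theorem 1.** *Fix $r\ge2$. If $d-\ln n-(r-1)\ln\ln n\to\infty$ and $np^r=o(\ln n)$, then $m_r(\mathcal G_{n,p})=(1+o(1))m_*$ whp.*

Whenever $d\ge\ln n$ and $np^r=o(\ln n)$, we have $m_*\to\infty$ and $m_*p\to0$. With $\ell=\frac r{r-1}\ln d$, we also have
$$\frac{n(m_*p)^r}{r!}=m_*\ell,\qquad \ln\frac n{m_*}=(1+o(1))\ell.\tag{1}$$
We first describe the closed sets that can occur.

**Lemma 2.** *Fix $\epsilon>0$, and suppose $d\ge\ln n$ and $np^r=o(\ln n)$. Then whp every closed set $C$ either has fewer than $(1+\epsilon)m_*$ nodes, or has as its complement an independent set of nodes of degree less than $r$.*

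*Proof.* Let $\pi_s=\mathbb P(\mathrm{Bin}(s,p)\ge r)$. The expected number of closed sets of size $s$ is
$$E_s=\binom ns(1-\pi_s)^{n-s}.$$
Choose $\delta>0$ with $(1-2\delta)(1+\epsilon)\ge1+\epsilon/2$, and let $s_0=\lfloor\delta/p\rfloor$. Then $m_*=o(s_0)$ and $s_0=o(n)$.

Suppose $(1+\epsilon)m_*\le s\le s_0$. From $\pi_s\ge\binom srp^r(1-sp)$ and (1), for large $n$,
$$(n-s)\pi_s\ge(1-2\delta)\frac{n(sp)^r}{r!}\ge(1+\epsilon/2)s\ell .$$
Since $\binom ns\le(en/m_*)^s=e^{(1+o(1))s\ell}$, we get $E_s\le e^{-\epsilon s\ell/3}$.

Suppose $s_0<s\le n/2$. The probability $\pi_{s_0}$ is bounded away from zero, so
$$1-\pi_s\le(1-\pi_{s_0})^{\lfloor s/s_0\rfloor}\le e^{-csp}$$
for a constant $c>0$. Hence $E_s\le\big((ed/\delta)e^{-cd/2}\big)^s$. The sum of $E_s$ over both ranges is $o(1)$.

It remains to consider closed sets with $|C|>n/2$. Let $A$ be a connected component of the graph induced on $\mathcal V\setminus C$, and let $s=|A|$. Each node of $A$ has fewer than $r$ neighbors outside $A$. For a given set and node, this has probability at most
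$$\theta_s=rd^{r-1}e^{-p(n-s-r)}.$$
Counting spanning trees, the expected number of connected $s$-sets with this property is at most
$$\binom nss^{s-2}p^{s-1}\theta_s^s\le n(ed\theta_s)^s.$$
For large $n$ we have $ed\theta_s\le n^{-0.7}$ when $s\le n/4$, and $ed\theta_s\le n^{-0.4}$ when $s\le n/2$. The sum over $2\le s\le n/2$ is therefore $o(1)$. So whp every such component is a single node, and that node has degree less than $r$. ∎

*Proof of Theorem 1.* The upper bound follows from Lemma 2, since whp no node has degree less than $r$.

For the lower bound, fix $\epsilon\in(0,1)$ and let $m=\lfloor(1-\epsilon)m_*\rfloor$. Fix a set $U$ of $N=\lfloor n/\ln^2d\rfloor$ nodes, so that $\ln(N/m)=(1+o(1))\ell$. Consider the adjacency array with rows $U$, columns $\mathcal V\setminus U$ and all thresholds equal to $r$. Here $1-q_w\le(mp)^r/r!=o(1)$, and (1) gives
$$\sum_w\ln(1/q_w)\le(1+o(1))\frac{n(mp)^r}{r!}\le(1-\epsilon/2)\,m\ln(N/m).$$
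By Lemma 1 with $B=2$, whp there is a set $I\subseteq U$ of size $\lceil(1-\epsilon)m\rceil$ such that every node outside $U$ has fewer than $r$ neighbors in $I$.

Now expose the edges inside $U$, which are independent of $I$. Consider pairs consisting of a node of $U$ and a set of $r$ of its neighbors in $I$. Their expected number is at most $N(mp)^r/r!=O(m/\ln d)$, so whp there are $o(m)$ of them. For each pair, delete from $I$ one of the $r$ neighbors. What remains is a quiet set of size at least $((1-\epsilon)^2-o(1))m_*$. ∎

### A. Implications at the Robustness Threshold

Let
$$\alpha_*=\left(\frac{r\cdot r!}{r-1}\cdot\frac{\ln\ln n}{(\ln n)^r}\right)^{1/(r-1)}.$$
The first part of the next result gives the optimal form of [1, Corollary 2]. The second shows that the whole transition happens at a single edge.

**Corollary 1.** *Fix $r\ge2$ and $\epsilon>0$.*

1. *Let $np=\ln n+(r-1)\ln\ln n+x$, where $x\to\infty$ and $x=o(\ln n)$. Contagion from any $\lceil\alpha n\rceil$ nodes holds whp if $(1+\epsilon)\alpha_*\le\alpha\le1$, and fails whp if $0\le\alpha\le(1-\epsilon)\alpha_*$.*
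2. *Add the edges of the complete graph one at a time in uniformly random order. The seed number equals $n$ until the minimum degree reaches $r$. Whp, the edge that brings the minimum degree to $r$ lowers the seed number to $(1+o(1))\alpha_*n$.*

*Proof.* The first part is Theorem 1 with $d\sim\ln n$.

For the second, let $\mathcal G$ be the first graph in the process with minimum degree $r$. Put $p_-=\ln n/n$ and $p_+=(\ln n+r\ln\ln n)/n$. Generating the process from independent uniform edge labels gives $\mathcal G_{n,p_-}\subseteq\mathcal G\subseteq\mathcal G_{n,p_+}$ whp. Closed sets stay closed when edges are removed, so Theorem 1 at $p_+$ gives the lower bound.

Let $D$ be the set of nodes of degree less than $r$ in $\mathcal G_{n,p_-}$. Since $\mathbb E|D|=O(\ln^{r-1}n)$, whp no edge added between $p_-$ and $p_+$ has both ends in $D$. Suppose that $C\ne\mathcal V$ is closed in $\mathcal G$ and $|C|\ge(1+\epsilon)\alpha_*n$. By Lemma 2 at $p_-$, its complement is a subset of $D$ that is independent in $\mathcal G_{n,p_-}$, and hence in $\mathcal G$. Each node of the complement then has degree less than $r$ in $\mathcal G$, a contradiction. ∎

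## IV. Contagion in Geometric Random Graphs

Let $\mathcal G^1_{n,\rho,l}$ have $n$ nodes placed independently and uniformly in $[0,l]$, with two nodes adjacent when their distance is at most $\rho$. Put $d=2\rho n/l$. In this model an adversary does best by spacing the seeds evenly.

**Theorem 2.** *Fix $r\ge2$. If $3\ln n\le d=o(n)$, then $m_r(\mathcal G^1_{n,\rho,l})=(1+o(1))(r-1)n/d$ whp.*

*Proof.* Fix a positive integer $K$. Cut $[0,l]$ into $t=\lfloor Kl/\rho\rfloor\sim2Kn/d$ cells of length $\rho/K$ and a remainder. Call a cell *full* if it contains at least $r$ nodes. The expected number of nodes in a cell tends to infinity, so whp all but $o(t)$ cells are full.

Moreover, whp every open interval of length $\rho$ in $[0,l]$ contains at least $r$ nodes. Indeed, it contains one of the $O(n)$ intervals $(j\rho/10,(j+9)\rho/10)\subseteq[0,l]$ with $j$ an integer. Each of these has fewer than $r$ nodes with probability at most $e^{-0.4d}\le n^{-1.2}$.

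For the lower bound, select every $(2K+2)$-th cell, and take $r-1$ nodes from each selected cell that is full. Selected cells are more than $2\rho$ apart, so the resulting set is quiet. Its size is $(1-o(1))(r-1)t/(2K+2)$.

For the upper bound, let $C$ be closed with nonempty complement $A$. We begin with an observation from the proof of [1, Theorem 4]. If a node of $A$ lies at $y\le l-\rho$, then $(y,y+\rho)$ contains at least $r$ of its neighbors, and so contains another node of $A$. The same holds to the left. It follows that every closed interval of length $\rho$ in $[0,l]$ contains a node of $A$, and hence at most $r-1$ nodes of $C$. In particular, every full cell contains a node of $A$.

Now count pairs consisting of a node of $C$ and a cell lying entirely within distance $\rho$ of that node. Apart from at most $2(r-1)$ nodes near the ends, each node of $C$ is in at least $2K-1$ pairs. A full cell is in at most $r-1$ pairs, and any cell is in at most $2(r-1)$. Thus
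$$(2K-1)(|C|-2r)\le(1+o(1))(r-1)t.$$
Since $K$ is arbitrary, the two bounds prove the theorem. ∎

## V. Contagion in Preferential Attachment Networks

We use the sequential form of the Barabási–Albert model [13], denoted $\mathcal G^{\mathrm{PA}}_{n,k}$. Node $2$ is joined to node $1$ by $k$ parallel edges. Each later node sends $k$ edges, one at a time, and each edge goes to an earlier node chosen with probability proportional to its current degree. In this section, neighbors are counted with edge multiplicity, both in the contagion rule and in Definition 2.

Let $\mathrm{Po}(\lambda)$ denote a Poisson variable with mean $\lambda$, and put
$$h(\lambda)=-\ln\mathbb P(\mathrm{Po}(\lambda)<r).$$
This function is increasing, satisfies $h(\lambda)\le\lambda$, and is asymptotic to $\lambda^r/r!$ as $\lambda\to0$. Define
$$J_r=\int_0^\infty\frac{h(\lambda)}{\lambda^3}\,d\lambda\quad(r\ge3),\qquad J_2=\tfrac12\ln k,\qquad \beta_*=\frac{4\ln k}{J_rk^2}.$$
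Thus $\beta_*=8/k^2$ for $r=2$. For $r=3$, integration by parts gives $J_3=\frac12\int_0^\infty\frac{d\lambda}{1+(1+\lambda)^2}=\frac\pi8$, so that $\beta_*=\frac{32\ln k}{\pi k^2}$.

**Theorem 3.** *For every $r\ge2$ and $\epsilon>0$ there is a $k_0$ such that, for each fixed $k\ge k_0$, whp*
$$(1-\epsilon)\beta_*n\le m_r(\mathcal G^{\mathrm{PA}}_{n,k})\le(1+\epsilon)\beta_*n.$$

The theorem rests on three lemmas, proved in the Appendix. In each of them $\epsilon\in(0,1/4)$ is fixed, and $k$ is fixed and sufficiently large in terms of $r$ and $\epsilon$.

**Lemma 3.** *There is a constant $c=c(r)$ such that whp every closed set $C\ne\mathcal V$ has $|C|\le cn/k$.*

**Lemma 4.** *Let $\eta=\epsilon/2$. Whp every closed set $C$ with $(1-\epsilon)^{-4}\beta_*n\le|C|\le cn/k$ has more than $\epsilon|C|$ nodes among the first $\lfloor\eta n\rfloor$.*

**Lemma 5.** *Whp there is a quiet set of size at least $(1-4\epsilon)\beta_*n$.*

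*Proof of Theorem 3.* Since $\epsilon$ is arbitrary, Lemma 5 gives the lower bound.

For the upper bound, let $n_0=n$ and $n_{i+1}=\lfloor\eta n_i\rfloor$. The graph induced on $[n_i]$ is distributed as $\mathcal G^{\mathrm{PA}}_{n_i,k}$. Whp Lemmas 3 and 4 hold for all of these graphs with $i\le\lceil\log_2(1/\beta_*)\rceil$, since their number does not depend on $n$.

Let $C\ne\mathcal V$ be closed, and put $C_i=C\cap[n_i]$. Then $C_i$ is closed in the graph on $[n_i]$. Also $C_i\ne[n_i]$, because each later node sends $k\ge r$ edges to earlier nodes, which makes $[n_i]$ contagious. If $|C_i|/n_i\ge(1-\epsilon)^{-4}\beta_*$, the two lemmas give
$$\frac{|C_{i+1}|}{n_{i+1}}>\frac{\epsilon|C_i|}{\eta n_i}=\frac{2|C_i|}{n_i}.$$
Repeating this step would produce a density greater than $1$. Hence $|C|<(1-\epsilon)^{-4}\beta_*n$. ∎

**Remark 1.** In Erdős–Rényi graphs the exponent $r/(r-1)$ deteriorates as the threshold grows. Here the exponent is $2$ for every fixed $r$. The reason is visible in $J_r$: for $r\ge3$, the cost of remaining quiet comes mainly from hubs that expect a constant number of edges from the seeds.

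## VI. Contagion in General Graphs of Bounded Degree

We now ask how small the seed number can be in a network without hubs. The lower bound below is the standard deletion argument for limited packings [7]. The construction uses orthogonality in a projective space, as is done for limited packings in [8]. We add short-range edges so that one local outbreak reaches the entire graph.

**Theorem 4.** *Fix $r\ge2$. Every graph on $n$ nodes with maximum degree at most $\Delta$, where $\Delta\ge1$, has $m_r\ge\frac12n\Delta^{-r/(r-1)}$. If $\Delta$ is sufficiently large and $n\ge\Delta^{r/(r-1)}$, there is an explicit such graph with $m_r=O(n\Delta^{-r/(r-1)})$.*

*Proof.* Select each node independently with probability $\theta=\Delta^{-r/(r-1)}$. Delete one node from every selected $r$-set that has a common neighbor. The remaining set is quiet, and its expected size is at least $\theta n-n\Delta^r\theta^r/r!\ge\theta n/2$.

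For the construction, let $y=(\Delta/(6r))^{1/(r-1)}$ and choose a prime $q\in[y/2,y]$. Let $P$ be the number of one-dimensional subspaces of $\mathbb F_q^{r+1}$. Then $q^r\le P\le2q^r$ and $rP\le n$.

Cover $[n]$ by $\lceil n/(rP)\rceil$ blocks of $rP$ consecutive nodes, with each node in at most two blocks. Divide each block into $P$ groups of $r$ consecutive nodes, and label the groups by the $P$ subspaces. Join distinct nodes $i$ and $j$ if $|i-j|\le r$, or if some block gives them orthogonal labels. A label is orthogonal to $(q^r-1)/(q-1)\le2q^{r-1}$ labels, so all degrees are at most $2r+4rq^{r-1}\le\Delta$.

Any set of more than $(r-1)\lceil n/(rP)\rceil$ seeds has $r$ seeds in one block. Their labels span a space of dimension at most $r$, so some label is orthogonal to all of them. Each node of the corresponding group is either a seed or adjacent to all $r$ of these seeds. Thus $r$ consecutive nodes become infected, and the short-range edges carry the infection to both ends of $[n]$. Hence $m_r\le3n/q^r=O(n\Delta^{-r/(r-1)})$. ∎

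**Remark 2.** In the range of Theorem 1 with $d^{r/(r-1)}\le n$, the Erdős–Rényi graph needs more seeds than the best graph of maximum degree at most $d$, by a factor of order exactly $(\ln d)^{1/(r-1)}$.

## VII. Summary

For a fixed threshold $r\ge2$, we determined how many arbitrarily placed seeds guarantee contagion in three random network models, in the parameter ranges stated above. For Erdős–Rényi graphs this gives the optimal seed fraction at the robustness threshold, and shows that it is attained as soon as the minimum degree reaches $r$. As a function of the average degree, the fraction is larger in one-dimensional geometric graphs and smaller in preferential attachment networks. We also found the optimal order among graphs of bounded degree. The best constant in Theorem 4, and the seed number of preferential attachment networks with small $k$, remain open.

## Appendix

### A. Proof of Lemma 1

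Choose $a\in(0,1]$ so that $\kappa=(1+a)B^a$ satisfies $\kappa(1-\epsilon)\le1-\epsilon/2$. Let $Q_w$ be the event that $\xi_{1w}+\dots+\xi_{mw}<r_w$. Put $Q=\bigcap_wQ_w$ and $q=\mathbb P(Q)=\prod_wq_w$. For $T\subseteq[m]$, define
$$R_{T,w}=\frac{\mathbb P(Q_w\mid \xi_{iw},\,i\in T)}{q_w},\qquad R_T=\prod_wR_{T,w}=\frac{\mathbb P(Q\mid\text{rows in }T)}q .$$
For fixed $T$, the factors $R_{T,w}$ are independent and have mean $1$.

*Step 1: one column.* We claim that if $|T|=j$, then
$$\mathbb E R_{T,w}^{1+a}\le q_w^{-a\kappa j/m}.\tag{2}$$
If $r_w=1$, then $R_{T,w}$ equals $q_w^{-j/m}$ with probability $q_w^{j/m}$ and is zero otherwise, so (2) holds.

If $r_w>1$, then $0\le R_{T,w}\le B$. Let $D_j=\mathbb E[R_{T,w}\ln R_{T,w}]$. This is the relative entropy of the law of $j$ entries conditioned on $Q_w$, with respect to their unconditioned law. In particular $D_0=0$ and $D_m=\ln(1/q_w)$.

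By the chain rule, $D_{j+1}-D_j$ is the expected relative entropy of one entry given $Q_w$ and $j$ other entries. The $m$ entries are exchangeable given $Q_w$, and relative entropy is convex, so this increment is nondecreasing in $j$. We obtain Han's inequality
$$D_j\le\frac jm\ln(1/q_w).$$

For $0\le x\le B$ we have
$$x^{1+a}-1-(1+a)(x-1)\le a\kappa\,(x\ln x-x+1).$$
Indeed, both sides and their first derivatives vanish at $x=1$, and the second derivatives satisfy $a(1+a)x^{a-1}\le a\kappa/x$. Taking expectations gives $\mathbb ER_{T,w}^{1+a}\le1+a\kappa D_j\le e^{a\kappa D_j}$, which proves (2).

Multiplying (2) over the columns and using the hypothesis, we get
$$\mathbb ER_T^{1+a}\le(N/m)^{a(1-\epsilon/2)|T|}.\tag{3}$$

*Step 2: the moment bound.* Let $X$ be the number of quiet $m$-sets, so that $\mathbb EX=\binom Nmq$. A uniformly random $m$-set meets $[m]$ in exactly $T$ with probability at most $(m/N)^{|T|}$. Therefore
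$$\mathbb E[X\mid\text{rows in }[m]]\le(\mathbb EX)\sum_{T\subseteq[m]}(m/N)^{|T|}R_T.$$
By symmetry, $\mathbb EX^{1+a}=\binom Nm\mathbb E[\mathbf 1_QX^a]$. Apply Jensen's inequality conditionally on the first $m$ rows, and then use the subadditivity of $x\mapsto x^a$. Since $\mathbb E[\mathbf 1_QR_T^a]=q\,\mathbb ER_T^{1+a}$, the bound (3) gives
$$\frac{\mathbb EX^{1+a}}{(\mathbb EX)^{1+a}}\le\sum_{T\subseteq[m]}(m/N)^{a|T|}\,\mathbb ER_T^{1+a}\le\left(1+K^{-a\epsilon/2}\right)^m.$$
By Hölder's inequality, for $K$ large enough,
$$\mathbb P(X>0)\ge\left(\frac{(\mathbb EX)^{1+a}}{\mathbb EX^{1+a}}\right)^{1/a}\ge\exp\left(-\frac maK^{-a\epsilon/2}\right)\ge e^{-\epsilon^2m/8}.$$

*Step 3: concentration.* Let $Y$ be the largest size of a quiet set. It is a function of independent rows, and changing one row changes it by at most $1$. The event $Y\ge s$ can be certified by $s$ rows. For such a variable, Talagrand's inequality [14, Theorem 7.7.1] states that
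$$\mathbb P(Y\le m-t\sqrt m)\,\mathbb P(Y\ge m)\le e^{-t^2/4}.$$
Taking $t=\epsilon\sqrt m$ and using Step 2 completes the proof. ∎

### B. Proof of Lemma 3

We show that there is an absolute constant $\gamma>0$ such that whp every set $A$ with $1\le s=|A|\le n/2$ has at least $\gamma ks$ edges to its complement. The counting argument follows Mihail, Papadimitriou and Saberi [15]. All degrees are at least $k$, so assume $s\ge2$, and take $\gamma\le1/6$.

Order the $M=k(n-1)$ edges by creation time. Fix $A$ and a set of $x\le\gamma ks$ positions in this order. We bound the probability that the edges crossing the cut are exactly those in these positions.

The side containing each other edge is determined by its sender. Say that $M_1$ of these edges lie inside $A$ and $M_2$ lie inside its complement. Both numbers are at least $k(s-1)-x\ge ks/3$.

Suppose an edge is sent from $A$ when there are $y$ edges inside $A$, $z$ inside the complement, and $x'\le x$ crossing edges. It stays in $A$ with probability at most
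$$\frac{2y+x'}{2(y+z+x')}\le\frac{y+x+1}{y+z+1}.$$
The last bound also covers the very first edge, and the symmetric bound holds on the other side. Multiplying over the non-crossing edges gives
$$\frac{(M_1+x)!\,(M_2+x)!}{(x!)^2\,(M-x)!}\le\binom Mx^2\Big/\binom{M-x}{M_1}.$$

Put $t=n/s\ge2$. For large $n$ and $k$,
$$\binom{M-x}{M_1}\ge\binom{M-x}{\lfloor ks/3\rfloor}\ge t^{ks/4},\qquad\sum_{x\le\gamma ks}\binom Mx^3\le(et/\gamma)^{3\gamma ks}.$$
Choose $\gamma$ so that $(et/\gamma)^{3\gamma}\le t^{1/8}$ for all $t\ge2$. A union bound over the positions and the sets $A$ of size $s$ gives a failure probability of at most $(et\cdot t^{-k/8})^s\le(s/n)^s$. The sum over $2\le s\le n/2$ is $o(1)$.

If $C\ne\mathcal V$ is closed, it follows that
$$\gamma k\min\{|C|,n-|C|\}\le(r-1)(n-|C|).$$
When $\gamma k>r$ the minimum must be $|C|$, so $|C|\le rn/(\gamma k)$. ∎

### C. Node Weights in the Preferential Attachment Model

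We use the Pólya urn representation of Berger, Borgs, Chayes and Saberi [13, Theorem 2.1]. Let $b_1=1$, and let $b_j\sim\mathrm{Beta}(k,(2j-3)k)$ be independent for $j\ge2$. Put
$$S_j=\prod_{i=j+1}^n(1-b_i),\qquad\varphi_j=b_jS_j,$$
so that $S_j=\varphi_1+\dots+\varphi_j$ and $S_n=1$. Given these weights, let each of the $k$ edges of each node $v\ge2$ independently choose the endpoint $w<v$ with probability $\varphi_w/S_{v-1}$. The resulting graph has the law of $\mathcal G^{\mathrm{PA}}_{n,k}$.

Let $Z$ be a Gamma variable with shape $k$ and mean $1$, so that $\mathbb EZ^2=1+1/k$.

**Lemma 6.** *Fix $k$, $u>0$ and $\eta\in(0,1]$. Let $g$ be nondecreasing with $0\le g(\lambda)\le\lambda$. Then, in probability as $n\to\infty$,*
$$\frac1n\sum_{w\le\eta n}g(un\varphi_w)\longrightarrow\frac{u^2}2\,\mathbb E\left[Z^2\int_{uZ/(2\sqrt\eta)}^\infty\frac{g(\lambda)}{\lambda^3}\,d\lambda\right].$$

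*Proof.* We have $\mathbb Eb_j=1/(2j-2)$ and $\mathbb Eb_j^2=O(j^{-2})$. So for $x\in(0,1]$, the first two moments of $S_{\lfloor xn\rfloor}$ tend to $\sqrt x$ and $x$. Thus $S_{\lfloor xn\rfloor}\to\sqrt x$ in probability, and monotonicity makes this uniform in $x$.

The variables $2jb_j$ are independent and converge in law to $Z$. Hence the empirical distribution of $(w/n,n\varphi_w)$ converges weakly, in probability, to the law of $(X,Y)$. Here $X$ is uniform on $[0,1]$ and independent of $Z$, and $Y=Z/(2\sqrt X)$.

The empirical mean of $n\varphi_w$ is exactly $1=\mathbb EY$. Consequently
$$\sum_w\varphi_w\mathbf 1\{n\varphi_w>t\}\to\mathbb E[Y\mathbf 1\{Y>t\}],$$
which is arbitrarily small for large $t$. The limit law has a density and $g$ has only countably many discontinuities. So the sum in the lemma converges to $\mathbb E[g(uY)\mathbf 1\{X\le\eta\}]$. The substitution $\lambda=uZ/(2\sqrt X)$ gives the stated formula. ∎

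In the next two proofs, $o_k(1)$ denotes a deterministic quantity that tends to $0$ as $k\to\infty$, with $r$ and $\epsilon$ fixed.

### D. Proof of Lemma 4

Condition on the weights. Fix a set $C$ of size $s=\beta n$, where $(1-\epsilon)^{-4}\beta_*\le\beta\le c/k$, that has at most $\epsilon s$ nodes among the first $\lfloor\eta n\rfloor$. Its other nodes send $M\ge(1-\epsilon)sk$ independent edges. Each of these hits any given $w\le\eta n$ with probability at least $\varphi_w$. Thin the edges so that these probabilities are exactly $\varphi_w$.

If $C$ is closed, then every $w\le\eta n$ outside $C$ receives fewer than $r$ of the thinned edges. This event is decreasing in the number of edges, and $\mathbb P(\mathrm{Po}(M)\le M)\ge1/2$. Replacing $M$ by $\mathrm{Po}(M)$ makes the counts independent, so
$$\mathbb P(C\text{ is closed}\mid\text{weights})\le2\exp\Big(-\sum_{w\le\eta n,\ w\notin C}h(M\varphi_w)\Big).$$
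Let $g=\min\{h,\epsilon\ln k\}$, and put
$$F_n(\beta)=\frac1n\sum_{w\le\eta n}g\big((1-\epsilon)\beta k\,n\varphi_w\big).$$
Each node of $C$ contributes at most $\epsilon\ln k$ to $nF_n(\beta)$. Therefore
$$\mathbb P(C\text{ is closed}\mid\text{weights})\le2k^{\epsilon s}e^{-nF_n(\beta)}.\tag{4}$$

By Lemma 6, $F_n$ converges in probability to a continuous function $F$. The convergence is uniform over our range of $\beta$, because each $F_n$ is monotone. We have $g(\lambda)=h(\lambda)$ for $\lambda\le\epsilon\ln k$, and $\mathbb E[Z^2\mathbf 1\{Z\le2\}]=1+o_k(1)$. Hence
$$\frac{F(\beta)}\beta\ge(1-o_k(1))\,\frac{(1-\epsilon)^2\beta k^2}2\int_{\beta k/\sqrt\eta}^{\epsilon\ln k}\frac{h(\lambda)}{\lambda^3}\,d\lambda .$$

If $\beta\le(\ln k)^2/k^2$, the integral is at least $(1-o_k(1))J_r$. For $r=2$ this uses $h(\lambda)\sim\lambda^2/2$. Since $\beta_*k^2J_r/2=2\ln k$, we obtain
$$F(\beta)/\beta\ge(1-o_k(1))(1-\epsilon)^{-2}\cdot2\ln k\ge(2+4\epsilon-o_k(1))\ln k.$$
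If $(\ln k)^2/k^2<\beta\le c/k$, the integral is bounded below by a positive constant, and $F(\beta)/\beta=\Omega(\ln^2k)$.

Thus, for large fixed $k$, whp the weights satisfy $F_n(\beta)\ge(2+3\epsilon)\beta\ln k$ throughout the range. There are at most $(e/\beta_*)^s\le k^{(2+\epsilon)s}$ sets of size $s$. By (4), the conditional expected number of closed sets of size $s$ that violate the lemma is at most $2k^{-\epsilon s}$. The sum over $s\ge\beta_*n$ tends to zero. ∎

### E. Proof of Lemma 5

Put $\beta=(1-\epsilon)\beta_*$, $m=\lfloor\beta n\rfloor$ and $\delta=1/\ln^2k$. Let $U$ consist of the last $N=\lfloor\delta n\rfloor$ nodes, and let $W=[n-N]$. We find the quiet set inside $U$.

*Step 1: an independent array.* Condition on the weights. For each edge sent from $U$, first decide whether it ends in $U$, and if so where. Given that it ends in $W$, its endpoint has the law $\varphi_w/S_{n-N}$, regardless of the sender.

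Give each $v\in U$ an independent infinite sequence of independent samples from this law. The edges of $v$ that end in $W$ use these samples in order.

Let $k'=k+k^{2/3}$, and draw independent variables $T_v\sim\mathrm{Po}(k')$. Let $\xi_{vw}$ count the occurrences of $w$ among the first $T_v$ samples of $v$. The $\xi_{vw}$ are independent Poisson variables with means $k'\varphi_w/S_{n-N}$. If $T_v\ge k$, then for every $w\in W$ there are at most $\xi_{vw}$ edges from $v$ to $w$. Since $\mathbb P(T_v<k)\le e^{-k^{1/3}/4}$, whp at most $\epsilon m$ nodes have $T_v<k$.

*Step 2: edges to $W$.* Put $\lambda_w=mk'\varphi_w/S_{n-N}$. Fix a constant $\Lambda=\Lambda(r,\epsilon)$ such that $1/\Lambda\le\epsilon J_r/4$ for all large $k$. Give column $w$ threshold $r$ if $\lambda_w\le\Lambda$, and threshold $1$ otherwise. Columns with threshold $r$ then have $q_w\ge e^{-\Lambda}$. In every column $\ln(1/q_w)=g(\lambda_w)$, where $g=h$ on $[0,\Lambda]$ and $g(\lambda)=\lambda$ for $\lambda>\Lambda$.

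Since $S_{n-N}\to\sqrt{1-\delta}$, whp $\lambda_w\le un\varphi_w$ for all $w$, where
$$u=\frac{\beta k'}{1-\delta}=(1+o_k(1))\beta k.$$
Write $H(x)=\int_x^\infty h(\lambda)\lambda^{-3}d\lambda$. Lemma 6 with $\eta=1$ shows that whp
$$\frac1m\sum_w\ln(1/q_w)\le\frac{u^2}{2\beta}\,\mathbb E\Big[Z^2\big(H(uZ/2)+1/\Lambda\big)\Big]+o(1).$$

For $r\ge3$ we have $H\le J_r$. For $r=2$ we have $h(\lambda)\le\min\{\lambda,\lambda^2/2\}$, so $H(x)\le1+\frac12\max\{0,\ln(1/x)\}$. In that case $u=\Theta(1/k)$, and $z^2\ln(1/z)\le1$ for all $z>0$. So in both cases
$$\mathbb E[Z^2H(uZ/2)]\le(1+o_k(1))J_r.$$
For large $k$ it follows that whp
$$\frac1m\sum_w\ln(1/q_w)\le(1-\epsilon/2)\cdot2\ln k.$$

On the other hand, $\ln(N/m)\to\ln(\delta/\beta)=(2+o_k(1))\ln k$. Thus Lemma 1 applies with parameters $\epsilon/3$ and $B=e^\Lambda$, and whp there is a quiet set of $\lceil(1-\epsilon)m\rceil$ rows.

Choose $I$ uniformly among the quiet row sets of this size. If there are none, choose it uniformly among all subsets of $U$ of this size. Given the weights, the rows are exchangeable, so $I$ is uniformly distributed. Hence $I$ is independent of the weights. Given the weights, it is also independent of the edges inside $U$.

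*Step 3: edges inside $U$.* Let $D$ be the least number of nodes whose removal from $I$ leaves every node of $U$ with at most one edge to the remaining set. Write $b(I)=\sum_{v\in I}b_v$. By the law of large numbers, whp
$$b(I)\le m/n,\qquad\sum_{v\in U}b_v^2\le N/n^2.$$

Condition on the weights and on $I$. An edge sent by a later node hits $v$ with probability at most $\varphi_v/S_v=b_v$. So the number of edges between $v\in U$ and $I$ is a sum of independent indicators with mean at most $k(mb_v+b(I))$. It suffices to remove one node of $I$ for each pair of such edges. Hence
$$\mathbb E[D\mid\text{weights},I]\le k^2\sum_{v\in U}\big(m^2b_v^2+b(I)^2\big)\le2\delta\beta k^2m=O(m/\ln k).$$

Changing the destination of one of the $kN$ edges sent from $U$ changes $D$ by at most $2$. The bounded differences inequality therefore gives $D\le\epsilon m$ whp, for large fixed $k$.

Remove these $D$ nodes from $I$, together with all nodes having $T_v<k$. Every node of $W$ has fewer than $r$ edges to the remaining set, and every node of $U$ has at most one. The set is therefore quiet, and for large $n$ its size is at least $(1-3\epsilon)m\ge(1-4\epsilon)\beta_*n$. ∎
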